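# WHEN IS A MALLOWS PERMUTATION A SUBSAMPLE OF A LARGER ONE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the laws on $S_n$ obtained by restricting an arbitrary random ranking of $N$ items to a uniformly random subset of $n$ items. For a fixed shape parameter, the limiting total variation distance from a Mallows model to this set of laws is computed. The result covers Kendall's tau and all exponential families with statistic $\sum_i f(i/n,\pi(i)/n)$, where $f\in W^{1,r}$ for some $r>2$. The distance vanishes exactly when $\limsup N/n\le c^*$, for a constant $c^*>1$ which is finite unless the model is uniform. For the foot rule with positive parameter $c^*>2$, and for Kendall's tau $c^*\ge 2.385\ldots$. Both constants are the limits of $c^*$ as the parameter tends to infinity.

## 1. Introduction

Write $S_n$ for the permutations of $[n]:=\{1,\dots,n\}$, and $\operatorname{inv}(\pi)$ for the number of inversions of $\pi$. This paper concerns the two families of laws on $S_n$ studied by Mukherjee [M],

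$$\mathbb Q_n(\pi)\propto e^{\theta\sum_{i=1}^n f(i/n,\pi(i)/n)},\qquad \mathbb M_n(\pi)\propto e^{-(\theta/n)\operatorname{inv}(\pi)}.$$

Here $\theta\in\mathbb R$ is fixed and $f$ is continuous on $[0,1]^2$. These families contain three standard Mallows models:

(a) the foot rule, which is $\mathbb Q_n$ with $f=-|x-y|$;

(b) Spearman's rank correlation, which is $\mathbb Q_n$ with $f=-(x-y)^2$;

(c) Kendall's tau, which is $\mathbb M_n$.

The $n$ ranked items are often drawn from a larger collection. A model for them should then be compatible with some law for the ranking of the whole collection. This paper determines how large the collection can be.

### 1.1. Viewing a permutation as a subsample

The *pattern* of $n$ points in the plane with distinct coordinates is the permutation sending the horizontal rank of each point to its vertical rank. For $\sigma\in S_N$ and $I\subset[N]$, let $\sigma_I$ be the pattern of $\{(i,\sigma(i)):i\in I\}$.

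**Definition 1.1.** Let $N\ge n$. A law on $S_n$ is *$N$-extendible* if it is the law of $\sigma_I$, where $\sigma\in S_N$ has an arbitrary law and $I$ is an independent uniform $n$-subset of $[N]$. Let $\delta_N(\mathbb P)$ be the total variation distance from $\mathbb P$ to the set of $N$-extendible laws.

Set $L_0(\pi):=\frac1n\sum_i\delta_{(i/n,\pi(i)/n)}$. In both models $L_0(\pi)$ converges weakly, in probability, to a measure $\mu$ with uniform marginals and a continuous positive density $g$. For $\mathbb Q_n$, [M, Theorems 1.4 and 1.5] give

$$g(x,y)=e^{\theta f(x,y)+a(x)+b(y)},$$

where $a,b$ are continuous by the marginal equations. For $\mathbb M_n$ with $\theta\neq0$, by [S] the distribution function $C$ and the density satisfy

$$1-e^{-\theta C(x,y)}=\frac{(1-e^{-\theta x})(1-e^{-\theta y})}{1-e^{-\theta}},\qquad g=\frac{\theta}{1-e^{-\theta}}\,e^{-\theta(x+y-2C)}.\tag{1.1}$$

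Let $\mathbb R_n$ be the law of the pattern of $n$ i.i.d. points from $\mu$. It has the same limit $\mu$ by [HKMRS], and it is $N$-extendible for every $N$. So the weak limit places no restriction on $N$.

### 1.2. Main results

Let $(X,Y)\sim\mu$. Inner products and norms are those of $L^2(\mu)$, and $L^2_0(\mu)$ is the mean zero subspace. Put $E_1\psi:=\mathbb E[\psi\mid X]$ and $E_2\psi:=\mathbb E[\psi\mid Y]$. A function of the form $\alpha(x)+\beta(y)$ is called *additive*. The orthogonal complement of the additive functions is

$$\mathcal H:=\{\psi:E_1\psi=E_2\psi=0\}.$$

The answer is expressed through one self-adjoint operator for each model.

**Definition 1.2.** (a) For $\mathbb Q_n$ with $f\in W^{1,r}$, $r>2$, define $K$ on $\mathcal H$ by

$$\langle\psi,K\psi\rangle:=\operatorname{Var}\big(A_\psi(X)+B_\psi(Y)\big),$$

where $A_\psi'(x)=\theta\,\mathbb E[\psi f_x\mid X=x]$ and $B_\psi'(y)=\theta\,\mathbb E[\psi f_y\mid Y=y]$.

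(b) For $\mathbb M_n$, let $h(z,z'):=1\{(x-x')(y-y')<0\}$, where $z=(x,y)$. Define $H$ on $L_0^2(\mu)$ by $\langle\psi,H\psi\rangle=\iint h(z,z')\psi(z)\psi(z')\,d\mu\,d\mu$, and set

$$K:=\theta H-E_1-E_2.$$

In both cases the positive spectrum of $K$ will be shown to consist of square summable eigenvalues. List them with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$, adding zeros if there are finitely many, and put

$$c^*:=1+1/\lambda_1\in(1,\infty].$$

**Theorem 1.3.** *Fix $\theta$. Let $\mathbb P_n$ be either $\mathbb M_n$, or $\mathbb Q_n$ with $f\in W^{1,r}((0,1)^2)$ for some $r>2$ (for example $f$ Lipschitz).*

*(a) If $n/N\to p\in[0,1]$, then*

$$\lim_{n\to\infty}\delta_N(\mathbb P_n)=d_{TV}\Big(\bigotimes_{j\ge1}\mathcal N(0,1),\ \bigotimes_{j\ge1}\mathcal N\big(0,\max\{1,(1-p)(1+\lambda_j)\}\big)\Big).$$

*In particular $\delta_N(\mathbb P_n)\to0$ if and only if $\limsup N/n\le c^*$.*

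*(b) For $\mathbb Q_n$, $c^*$ is finite unless $\theta f$ is additive. For $\mathbb M_n$, it is finite unless $\theta=0$.*

**Remark 1.4.** Subsampling adds noise to rank statistics. The threshold is reached when, for some statistic, this noise alone exceeds the variance that the model allows. The theorem says that there is no other obstruction. The limit in (a) is always less than $1$, by Kakutani's theorem. For $p=0$ it is also the limiting distance to the set of mixtures of patterns of i.i.d. samples, since the proof uses only such mixtures in that case.

The next theorem finds the population sizes which work at every value of the parameter in two classical models.

**Theorem 1.5.** *(a) For the foot rule, $c^*(\theta)>2$ for every $\theta>0$, and $c^*(\theta)\to2$ as $\theta\to\infty$.*

*(b) For Kendall's tau, $c^*(\theta)$ is a nonincreasing function of $|\theta|$. It tends to $\infty$ as $\theta\to0$, and*

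$$\lim_{|\theta|\to\infty}c^*(\theta)=1+\frac{\gamma_0}2=2.385\ldots,$$

*where $\gamma_0$ is the unique positive root of*

$$\gamma^2\sum_{m=2,4,6,\dots}\frac{2m+1}{m(m+1)\,\big(m(m+1)+\gamma\big)}=1.\tag{1.2}$$

The last theorem shows that the smoothness assumption of Theorem 1.3 is close to necessary.

**Theorem 1.6.** *If $f$ is continuous and $g\notin W^{1,2}_{\rm loc}((0,1)^2)$, then $\delta_N(\mathbb Q_n)\to1$ whenever $\liminf N/n>1$.*

Extendibility is a classical question for exchangeable sequences [DF]. The closest earlier work is by Liggett, Steif and Tóth [LST, Theorem 1.15]. They find a sharp threshold for exact extension of the antiferromagnetic Curie–Weiss model, with $n$ fixed, $N\to\infty$ and interaction of order $1/N$. Shalizi and Rinaldo [SR] study when an exponential family is consistent with itself under sampling. Here the law of the larger object is unrestricted.

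For Kendall's tau, restriction to *consecutive* items gives another Mallows permutation [BP, Section 2.1]. Boehmer, Faliszewski and Kraiczy [BFK, Section 3.1] propose viewing the model, in the present scaling, as a restriction to *random* items. They support this by simulation and note that no theory backs it. Theorem 1.3 measures how accurate that view can be.

Gaussian fluctuations under $\mathbb Q_n$ are treated in [DLP], and no novelty is claimed for the central limit theorems used below. Those alone give only the lower bound on $\delta_N$. The upper bound needs an approximation of the whole law by a function of finitely many rank statistics. A related approximation of rank likelihoods appears in [HNW].

Two questions are left open: the limit of $c^*(\theta)$ for Spearman's rank correlation, and the threshold for exact extendibility, $\delta_N=0$.

### 1.3. Outline

Section 2 states a general criterion, Theorem 2.1, and deduces Theorems 1.3 and 1.6. Section 3 proves Theorem 1.5. The criterion is proved in the appendix.

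## 2. Proofs of the general results

Let $\mathcal C$ be the space of smooth functions on $[0,1]^2$ with $\varphi(x,0)=\varphi(0,y)=0$. Every smooth function is an element of $\mathcal C$ plus an additive function. For smooth $\varphi$ set

$$T_n(\varphi):=\sqrt n\,\big(L_0(\pi)(\varphi)-\mu(\varphi)\big).$$

If $\varphi$ is additive, this is deterministic and tends to $0$. For a measure $\nu$ define

$$\varphi^\nu(z):=\varphi(z)+\int\big[\varphi_x(z')1\{x\le x'\}+\varphi_y(z')1\{y\le y'\}\big]\,d\nu(z'),\qquad\tilde\varphi:=\varphi^\mu-\mu(\varphi^\mu).$$

The difference $\tilde\varphi-\varphi$ is additive, and $\tilde\varphi=0$ exactly when $\varphi$ is additive. For points $Z_1,\dots,Z_n$ write $W_n(\psi):=n^{-1/2}\sum_i(\psi(Z_i)-\mu(\psi))$. These notations apply coordinatewise to vectors of functions. The total variation norm of a signed measure is $\|\cdot\|_1$, so that $d_{TV}=\frac12\|\cdot\|_1$.

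**Theorem 2.1.** *Suppose that laws $\mathbb P_n$ on $S_n$ satisfy the following two conditions.*

*(A) There is a positive definite quadratic form $\mathcal V$ on $\mathcal C$ such that $T_n(\varphi)\Rightarrow\mathcal N(0,\mathcal V(\varphi))$ under $\mathbb P_n$ for every $\varphi\in\mathcal C$.*

*(B) For every $\varepsilon>0$ there are $d$, $\varphi\in\mathcal C^d$ and a bounded continuous $\Psi\ge0$ with*

$$\limsup_n\|\mathbb P_n-\Psi(T_n(\varphi))\,\mathbb R_n\|_1\le\varepsilon.$$

*Assume that the numbers*

$$\rho_j:=\sup_{E\subset\mathcal C,\ \dim E=j}\ \min_{0\ne\varphi\in E}\frac{\|\tilde\varphi\|^2}{\mathcal V(\varphi)}$$

*are finite. Then the limit formula of Theorem 1.3(a) holds with $\rho_j$ in place of $1+\lambda_j$.*

The following lemma is also proved in the appendix. In it $d_L$ is the bounded Lipschitz metric.

**Lemma 2.2.** *(a) If $\pi$ is the pattern of $n$ i.i.d. points from $\mu$, then $T_n(\varphi)=W_n(\tilde\varphi)+o_P(1)$ for smooth $\varphi$.*

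*(b) Let $n/N\to p$, $\varphi\in\mathcal C^d$, $m_n\in\mathbb R^d$ and $\varepsilon_n\to0$. Let $\mathcal B\subset\mathbb R^d$ be compact, convex and symmetric. Then, with $\pi=\sigma_I$,*

$$\limsup_n\max_{\sigma\in S_N}\ \mathbb P\big(T_n(\varphi)\in m_n+\mathcal B,\ d_L(L_0(\pi),\mu)\le\varepsilon_n\big)\le\mathbb P(\xi\in\mathcal B),$$

*where $\xi$ is centered Gaussian with covariance $(1-p)\langle\tilde\varphi_i,\tilde\varphi_j\rangle$.*

Checking (A) and (B) for $\mathbb Q_n$ needs an estimate on permanents. Its proof is a correlation decay recursion in the spirit of [GK]. Identify $n\times n$ matrices with step functions on the square. For a matrix $F$ put $S_F(\pi):=\sum_iF_{i,\pi(i)}$ and $\mathbb Q_F\propto e^{S_F}$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

**Lemma 2.3.** *The following hold for large $n$, with constants depending only on $L$ and $\mu$.*

*(a) If $w$ has entries in $[1/L,L]$, and row and column sums in $[n-L,n+L]$, then*

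$$\mathbb E_{\mathbb Q_{\log w}}S_G=n\iint wG\,dx\,dy+O(\|G\|).$$

*(b) If $F,F'$ have entries in $[-L,L]$, then*

$$\operatorname{Var}_{\mathbb Q_F}S_G=O(n\|\Pi G\|^2),\qquad\|\mathbb Q_F-\mathbb Q_{F'}\|_1=O(\sqrt n\,\|\Pi(F-F')\|).$$

*Proof.* (a) Let $Z(I,J)$ be the permanent of $w$ with rows $I$ and columns $J$ deleted. Let $1+\epsilon_d$ be the largest ratio of two such permanents with $|I|=|J|=d$ which differ by exchanging one deleted row or one deleted column. For $|J_0|=d-1$ and distinct $j,l\notin J_0$, expansion along a column gives

$$\frac{Z(I,J_0\cup j)}{Z(I,J_0\cup l)}=\frac{\sum_{k\notin I}w_{kl}z_k}{\sum_{k\notin I}w_{kj}z_k},\qquad z_k:=Z(I\cup k,J_0\cup\{j,l\}).$$

The same holds for rows, so $\epsilon_d\le L^2$. Normalize so that $1\le z_k\le1+\epsilon_{d+1}$. The numerator then exceeds the denominator by at most $O(d)+\epsilon_{d+1}\sum_k(w_{kl}-1/L)$, and the denominator is at least $n-O(d)$. Hence

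$$\epsilon_d\le(1-1/L)\,\epsilon_{d+1}+O(d/n)\qquad(d\le\sqrt n).$$

Iterating gives $\epsilon_1,\epsilon_2=O(1/n)$. Therefore, for $i\ne k$ and $j\ne l$,

$$\mathbb P(\pi(i)=j)=\frac{w_{ij}}n+O(n^{-2}),\qquad\mathbb P(\pi(i)=j,\pi(k)=l)=\frac{w_{ij}w_{kl}}{n^2}+O(n^{-3}).$$

This proves (a). Summing covariances and using Cauchy–Schwarz also gives $\operatorname{Var}S_G=O(n\|G\|^2)$.

(b) By Sinkhorn's theorem, rescale the rows and columns of $(e^{F_{ij}})$ to a matrix $w$ with all row and column sums $n$. This does not change $\mathbb Q_F$. Averaging the inequalities

$$e^{-4L}w_{il}w_{kj}\le w_{ij}w_{kl}\le e^{4L}w_{il}w_{kj}$$

over $k,l$ shows $|\log w_{ij}|\le4L$, so the variance bound above applies.

Subtracting an additive matrix from $G$ does not change the variance. The projection of a matrix onto additive functions in Lebesgue $L^2$ is again a matrix, and $g$ is bounded above and below. This gives the first claim. Apply it along the segment from $F$ to $F'$ to bound the Kullback–Leibler divergence by $O(n\|\Pi(F-F')\|^2)$, and use Pinsker's inequality. ∎

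**Proof of Theorem 1.3 for $\mathbb Q_n$.** The marginal equations show that $\ell:=\log g\in W^{1,r}$. Since $r>2$, $\ell$ is differentiable almost everywhere. Morrey's inequality and the maximal theorem give $m\in L^2$ such that

$$|\ell(z')-\ell(z)|\le m(z)|z'-z|\quad\text{for a.e. }z\text{ and all }z'.\tag{2.1}$$

Write $\varphi^{(n)}$ for the matrix $\varphi(i/n,j/n)$. Let $w$ be the matrix of cell averages of $g$; its row and column sums are exactly $n$. By (2.1), $\|\ell^{(n)}-\log w\|=O(1/n)$. Since $\mathbb Q_n=\mathbb Q_{\ell^{(n)}}$, Lemma 2.3(b) allows $\mathbb Q_n$ to be replaced by $\mathbb Q_n':=\mathbb Q_{\log w}$.

*Condition (A).* Let $G=\varphi^{(n)}-\alpha-\beta$ be the residual of the $L^2(\mu)$ projection of $\varphi^{(n)}$ onto additive matrices. Then

$$\sum_jw_{ij}G_{ij}=\sum_iw_{ij}G_{ij}=0.$$

The stochastic matrices $w/n$ and $w^\top/n$ contract oscillations by the factor $1-\min g$. These equations therefore bound the oscillations of $\alpha,\beta$, and so $G$ is bounded uniformly in $n$. Also $\|G\|\to\|\Pi\varphi\|$ and $T_n(\varphi)=S_G/\sqrt n+O(n^{-1/2})$.

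The matrix $we^{tG/\sqrt n}$ has row and column sums $n+O(1)$. By Lemma 2.3(a), locally uniformly in $t$,

$$\frac d{dt}\log\mathbb E_{\mathbb Q_n'}e^{tS_G/\sqrt n}=\sqrt n\iint wGe^{tG/\sqrt n}+o(1)=t\|\Pi\varphi\|^2+o(1).$$

Thus

$$\mathbb E_{\mathbb Q'_n}e^{T_n(\varphi)}\to e^{\|\Pi\varphi\|^2/2}\qquad(\varphi\in\mathcal C),\tag{2.2}$$

and (A) holds with $\mathcal V(\varphi)=\|\Pi\varphi\|^2$.

*The sampling variance.* Write $\varphi=\psi+\alpha(x)+\beta(y)$ with $\psi=\Pi\varphi$. Differentiating $\alpha=\int(\varphi-\beta)g\,dy$ and using $\int g_x\,dy=0$ gives

$$\alpha'=\int\varphi_xg\,dy+\int\psi g_x\,dy=\int\varphi_xg\,dy+A_\psi'.$$

The same holds in $y$. Hence $\tilde\varphi=\psi+A_\psi+B_\psi+\text{const}$, and

$$\|\tilde\varphi\|^2=\langle\psi,(I+K)\psi\rangle.\tag{2.3}$$

*Condition (B).* Given the order statistics $X_{(i)},Y_{(j)}$ of an i.i.d. sample from $\mu$, its pattern has law $\mathbb Q_F$ with $F_{ij}=\ell(X_{(i)},Y_{(j)})$. So $\mathbb R_n=\mathbb E\,\mathbb Q_F$.

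Let $W$ be the Gaussian limit of $W_n$. The quantile processes $\sqrt n(X_{(\lceil nx\rceil)}-x)$ and $\sqrt n(Y_{(\lceil ny\rceil)}-y)$ converge jointly to

$$\xi_1(x)=-W(1\{X\le x\}),\qquad \xi_2(y)=-W(1\{Y\le y\}).$$

By Skorokhod's representation, take this convergence to be uniform and almost sure. Then (2.1) and dominated convergence give

$$\sqrt n\,(F-\log w)\to D:=\xi_1(x)\ell_x+\xi_2(y)\ell_y\quad\text{in }L^2(\mu),\text{ almost surely}.$$

For $\psi\in\mathcal H$ one has $\langle D,\psi\rangle=W(A_\psi+B_\psi)$. So $K$ is the covariance operator of $\Pi D$, and is of trace class. As $\Pi\mathcal C$ is dense in $\mathcal H$, (2.3) gives $\rho_j=1+\lambda_j$.

Choose $\varphi_j\in\mathcal C$ so that the $e_j=\Pi\varphi_j$ form an orthonormal basis of $\mathcal H$. Fix $d$, and put

$$T_n=(T_n(\varphi_j))_{j\le d},\qquad \Delta_j=\langle D,e_j\rangle,\qquad \chi=\sum_{j\le d}\Delta_j\varphi_j.$$

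Compare $F$ with $\log w+\chi^{(n)}/\sqrt n$ by Lemma 2.3(b), and apply (2.2) to $\chi$. Almost surely,

$$\limsup_n\big\|\mathbb Q_F-e^{\Delta\cdot T_n-|\Delta|^2/2}\,\mathbb Q_n'\big\|_1\le c\,\Big\|\Pi D-\sum_{j\le d}\Delta_je_j\Big\|,\tag{2.4}$$

with $c$ depending only on $g$. The expectation $\eta_d$ of the right side tends to $0$ as $d\to\infty$.

Let $K_d$ be the covariance of $\Delta$. The function $\Phi(t):=\mathbb Ee^{\Delta\cdot t-|\Delta|^2/2}$ is the density of $\mathcal N(0,I+K_d)$ relative to $\mathcal N(0,I)$. So $\Psi:=1/\Phi$ is continuous and at most $e^{\operatorname{tr}K/2}$.

Put $r_n=d\mathbb R_n/d\mathbb Q'_n$. The positive part of the signed measure in (2.4) has mass at most $1$. Averaging it by Jensen's inequality and the reverse Fatou lemma gives

$$\limsup_n\mathbb E_{\mathbb Q_n'}\big(\Psi(T_n)r_n-1\big)_+\le e^{\operatorname{tr}K/2}\eta_d.$$

Also $\mathbb E_{\mathbb R_n}\Psi(T_n)\to1$, by Lemma 2.2(a) and (2.3). Hence

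$$\limsup_n\|\mathbb Q_n'-\Psi(T_n)\mathbb R_n\|_1\le2e^{\operatorname{tr}K/2}\eta_d.$$

This proves (B), and Theorem 2.1 gives the formula in part (a). The limit vanishes exactly when $(1-p)(1+\lambda_1)\le1$. The statement about $\limsup N/n$ follows by passing to subsequences.

For part (b), suppose $K=0$. Then $A_\psi'=0$ for all $\psi\in\mathcal H$, so $\eta(x)\theta f_x$ is additive for every bounded $\eta$. Taking for $\eta$ the indicators of the two halves of $[0,1]$ shows that $\theta f_x$ depends only on $x$. Thus $\theta f$ is additive. ∎

**Proof of Theorem 1.3 for $\mathbb M_n$.** The case $\theta=0$ is trivial, so let $\theta\ne0$. Following [S], let $\widetilde{\mathbb M}_n$ be the law of points $Z_1,\dots,Z_n$ with Lebesgue density proportional to $\exp(-\frac\theta n\sum_{i<j}h(Z_i,Z_j))$. Their pattern has law $\mathbb M_n$. The pattern and the two vectors of order statistics are independent, and both vectors are uniform order statistics. Put $\Lambda_n=d\widetilde{\mathbb M}_n/d\mu^{\otimes n}$.

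*The two divergences are bounded.* The sum of the two Kullback–Leibler divergences between $\widetilde{\mathbb M}_n$ and $\mu^{\otimes n}$ equals

$$\big(\mathbb E_{\mu^{\otimes n}}-\mathbb E_{\widetilde{\mathbb M}_n}\big)\Big[\frac\theta n\operatorname{inv}(\pi)+n\log g(Z_1)\Big].\tag{2.5}$$

Let $q=e^{-\theta/n}$, $[j]_q=(1-q^j)/(1-q)$ and $n_{kl}=\#\{i\le k:\pi(i)\le l\}$. The word $(1\{\pi(i)\le l\})_i$ receives a factor $q$ for each pair consisting of a $0$ and a later $1$. Splitting the word at position $k$ gives, as in [SW],

$$\mathbb M_n(n_{kl}=j)=q^{(k-j)(l-j)}\binom kj_q\binom{n-k}{l-j}_q\Big/\binom nl_q.$$

The $q$-Vandermonde identity then gives

$$\mathbb E[n_{kl}]_q=\frac{[k]_q[l]_q}{[n]_q},\qquad\mathbb E[n_{kl}]_q[n_{kl}-1]_q=\frac{[k]_q[k-1]_q[l]_q[l-1]_q}{[n]_q[n-1]_q}.$$

So $q^{n_{kl}}$ has mean $e^{-\theta C(k/n,l/n)}$ and variance $O(1/n)$. By Taylor expansion, $\mathbb E\,n_{kl}/n=C(k/n,l/n)+O(1/n)$ uniformly.

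Average this over $k\sim\mathrm{Bin}(n,x)$ and $l\sim\mathrm{Bin}(n,y)$. The distribution function $C_n$ of $Z_1$ under $\widetilde{\mathbb M}_n$ is thus $C+O(1/n)$. Both have uniform marginals, so

$$\mathbb E_{\widetilde{\mathbb M}_n}\log g(Z_1)-\mu(\log g)=\iint(\log g)_{xy}\,(C_n-C)\,dx\,dy=O(1/n).$$

Next, the product formula $\sum_\pi q^{\operatorname{inv}\pi}=\prod_j[j]_q$ and a Riemann sum give

$$\mathbb E_{\mathbb M_n}\operatorname{inv}=\sum_{j=1}^n\Big(\frac1{e^{\theta/n}-1}-\frac j{e^{\theta j/n}-1}\Big)=cn^2+O(n).$$

Here $c=\frac12\iint h\,d\mu\,d\mu$, because $L_0(\pi)\to\mu$. The mean under $\mu^{\otimes n}$ is $cn(n-1)$. So (2.5) is bounded. In particular $\Lambda_n$ is uniformly integrable and the two laws are mutually contiguous.

*Condition (A).* This step follows the usual analysis of mean field systems [BB]. By (1.1), $\log g=-\theta\int h(\cdot,z')\,d\mu(z')+\text{const}$. Let $h^\circ$ be the doubly centered kernel. Under $\mu^{\otimes n}$,

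$$\log\Lambda_n=-\frac\theta n\sum_{i<j}h^\circ(Z_i,Z_j)+\mathbb E\log\Lambda_n+o_P(1),$$

and $\mathbb E\log\Lambda_n$ is bounded. Let $(\kappa_j,u_j)$ be the eigenpairs of the Hilbert–Schmidt operator $H$. The limit theorem for degenerate $U$-statistics [DM] gives, along subsequences and jointly with $W_n\Rightarrow W$,

$$\Lambda_n\Rightarrow\Lambda=\text{const}\cdot\exp\Big(-\frac\theta2\sum_j\kappa_j\big(W(u_j)^2-1\big)\Big).$$

Uniform integrability gives $\mathbb E\Lambda=1$. This determines the constant and forces $1+\theta\kappa_j>0$ for every $j$. So $\Sigma:=(I+\theta H)^{-1}$ is bounded and positive. Under $\widetilde{\mathbb M}_n$, the process $W_n$ has a centered Gaussian limit with covariance $\Sigma$.

By contiguity, Lemma 2.2(a) also holds under $\widetilde{\mathbb M}_n$. Thus (A) holds with $\mathcal V(\varphi)=\langle\tilde\varphi,\Sigma\tilde\varphi\rangle$.

*Condition (B).* The variable $\Lambda>0$ is a function of countably many $W(\varphi_j)$ with smooth $\varphi_j$. Given $\eta>0$, there are therefore a finite vector $\varphi$ and a bounded uniformly continuous $\Phi\ge0$ with $\mathbb E|1-\Lambda\Phi(W(\varphi))|\le\eta$. By uniform integrability,

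$$\|\mu^{\otimes n}-\Phi(W_n(\varphi))\widetilde{\mathbb M}_n\|_1\le\eta+o(1).$$

Under $\widetilde{\mathbb M}_n$ one has $W_n(\varphi)=T_n(\varphi)+W_n(\varphi-\tilde\varphi)+o_P(1)$. The middle term depends only on the order statistics, so it is independent of $\pi$, and it converges in law. Integrating it out yields a bounded uniformly continuous $\bar\Phi\ge0$ with

$$\|\mathbb R_n-\bar\Phi(T_n(\varphi))\mathbb M_n\|_1\le\eta+o(1).$$

Additive parts of $\varphi$ may now be dropped. Let $r_n=d\mathbb R_n/d\mathbb M_n$ and $\Psi=\min(L,1/\bar\Phi)$. With expectations under $\mathbb M_n$,

$$\mathbb E|1-\Psi r_n|\le L\,\mathbb E|r_n-\bar\Phi|+\mathbb E(1-L\bar\Phi)_+\le2L\eta+\mathbb M_n(r_n<1/L)+o(1).$$

The last probability is $O(1/\log L)$ by the divergence bound. Choosing $L$ large and then $\eta$ small proves (B).

*The eigenvalues.* Let $\mathcal I$ be the closure of $\{\tilde\varphi:\varphi\in\mathcal C\}$. Let $P$ be the projection onto it, and $\Sigma_{\mathcal I}=P\Sigma|_{\mathcal I}$. Let $\mathcal A_1,\mathcal A_2$ be the mean zero functions of $x$ alone and of $y$ alone.

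Independence under $\widetilde{\mathbb M}_n$ makes $\mathcal I,\mathcal A_1,\mathcal A_2$ mutually orthogonal for the form $\langle\cdot,\Sigma\,\cdot\rangle$. On each $\mathcal A_i$ this form is the usual inner product. The sum of the three spaces is closed and contains all smooth mean zero functions, so it is $L^2_0(\mu)$. The supremum in

$$\langle\chi,\Sigma^{-1}\chi\rangle=\sup_\psi\{2\langle\chi,\psi\rangle-\langle\psi,\Sigma\psi\rangle\}$$

therefore splits into three, which gives

$$\langle\chi,(I+\theta H)\chi\rangle=\langle P\chi,\Sigma_{\mathcal I}^{-1}P\chi\rangle+\|E_1\chi\|^2+\|E_2\chi\|^2.$$

That is, $I+K=\Sigma_{\mathcal I}^{-1}\oplus0$. Since $\Sigma_{\mathcal I}-I$ is Hilbert–Schmidt, $\sum\lambda_j^2<\infty$ and $\rho_j=1+\lambda_j$. Part (a) follows from Theorem 2.1.

For part (b), take $\psi=F_{xy}/g$ with $F\in C_c^\infty((0,1)^2)$. Then $\psi\in\mathcal H$ and $H\psi=-2F+\text{const}$, so

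$$\langle\psi,K\psi\rangle=2\theta\iint F_xF_y.$$

This takes both signs, and hence $\lambda_1>0$. ∎

**Proof of Theorem 1.6.** Suppose that $\|\tilde\varphi\|\le c\|\Pi\varphi\|$ for all smooth $\varphi$. Write $\tilde\varphi-\varphi=\alpha(x)+\beta(y)$, so that $\alpha'=-\int\varphi_xg\,dy$. Since $g$ is bounded below, $\operatorname{Var}\alpha=O(\|\varphi\|^2)$. For $\eta\in C_c^\infty(0,1)$ this gives

$$\Big|\iint\eta(x)g\,\varphi_x\Big|=\Big|\int\eta'\alpha\Big|\le c_\eta\|\varphi\|.$$

So $\eta g$ has an $x$-derivative in $L^2$. The same argument applies in $y$, contradicting the hypothesis.

Hence for every $L$ there is $\varphi\in\mathcal C$ with $\|\Pi\varphi\|=1$ and $\|\tilde\varphi\|\ge L^2$. By Lemma 2.3(b), $T_n(\varphi)$ is within $L$ of its mean with $\mathbb Q_n$-probability at least $1-O(L^{-2})-o(1)$. Also, for some $\varepsilon_n\to0$, one has $d_L(L_0(\pi),\mu)\le\varepsilon_n$ with probability tending to $1$.

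Pass to a subsequence with $n/N\to p<1$. By Lemma 2.2(b), every $N$-extendible law gives the intersection of these two events probability at most $1/(L\sqrt{1-p})+o(1)$. Letting $L\to\infty$ finishes the proof. ∎

## 3. Two particular models

### 3.1. The foot rule

**Proof of Theorem 1.5(a).** By symmetry one may take $b=a$. For $x<y$ the density is then $u(x)v(y)$, where $u(t)=e^{a(t)+\theta t}$ and $v(t)=e^{a(t)-\theta t}$. Put

$$U(t)=\int_0^tu,\qquad V(t)=\int_t^1v,\qquad J=UV,\qquad p_+=uV,\qquad p_-=vU.$$

The marginal condition reads $p_++p_-=1$. Since $p_+/p_-=e^{2\theta t}V/U$,

$$J'=p_+-p_-,\qquad\Big(\log\frac{p_+}{p_-}\Big)'=2\theta-\frac1J.\tag{3.1}$$

At a maximum of $J$ one has $J''\le0$, so $z_*:=2\theta\max J\le1$. Equality would place $(J,p_+)$ at the equilibrium $(\frac1{2\theta},\frac12)$ of the autonomous system (3.1), contradicting $J(0)=0$. So $z_*<1$, and $J$ is concave. It will be shown that $\lambda_1\le z_*$.

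For $\psi\in\mathcal H$ define

$$r(t)=\int_t^1(\psi g)(t,y)\,dy,\qquad s(t)=\int_t^1(\psi g)(x,t)\,dx,\qquad j(t)=\mathbb E[\psi;X<t<Y].$$

Then $A_\psi'=2\theta r$, $B_\psi'=2\theta s$ and $j'=r+s$. The operator $K$ commutes with exchanging $x$ and $y$. So it suffices to treat symmetric and antisymmetric $\psi$.

For $x\le y$ let $\bar\psi(x,y)=U(x)^{-1}\int_0^x\psi(t,y)u(t)\,dt$. Differentiating $U\bar\psi^2$ in $x$ shows that

$$\int_0^y\psi^2u\,dx=U(y)\bar\psi(y,y)^2+\int_0^y(\psi-\bar\psi)^2u\,dx.$$

Moreover,

$$p_-(y)\bar\psi(y,y)=-s(y),\qquad u(x)\int_x^1(\psi-\bar\psi)v\,dy=\Big(r-\frac{p_+j}J\Big)(x).$$

Integrate the first identity against $v(y)\,dy$, and apply Cauchy–Schwarz in $y$ to its last term. This gives

$$\frac12\|\psi\|^2\ge\int_0^1\Big[\frac{s^2}{p_-}+\frac{(r-p_+j/J)^2}{p_+}\Big],\tag{3.2}$$

with equality if $\psi-\bar\psi$ depends only on $x$ in the region $x<y$.

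*Symmetric $\psi$.* Here $r=s=j'/2$. By (3.1), the integrand in (3.2) equals

$$\frac{r^2}{p_+p_-}+\frac{j^2}{2J^2}-\Big(\frac{j^2}{2J}\Big)'.$$

The boundary terms vanish, because $j^2/J\le\mathbb E[\psi^2;X<t<Y]$. So $\|\psi\|^2\ge\int j^2/J^2$, and

$$\langle\psi,K\psi\rangle=\theta^2\operatorname{Var}\big(j(X)+j(Y)\big)\le4\theta^2\int j^2\le z_*^2\|\psi\|^2.$$

*Antisymmetric $\psi$.* Here $s=-r$ and $j=0$, so $\|\psi\|^2\ge2\int r^2/(p_+p_-)$. Also

$$\langle\psi,K\psi\rangle=\mathbb E\big(A_\psi(X)-A_\psi(Y)\big)^2=8\theta^2\int r\zeta,\qquad\zeta(t):=\int U(t\wedge t')V(t\vee t')r(t')\,dt'.$$

The marginal equation gives $a'=-\theta(p_+-p_-)$, whence $U''/U=V''/V=2\theta p_+p_-/J$. The Wronskian $U'V-UV'$ equals $1$. Therefore

$$-\zeta''+\frac{2\theta p_+p_-}J\zeta=r,\qquad\zeta(0)=\zeta(1)=0.\tag{3.3}$$

It follows that $\int r\zeta\ge(4\theta^2/z_*)\int p_+p_-\zeta^2$. By Cauchy–Schwarz,

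$$8\theta^2\int r\zeta\le2z_*\int\frac{r^2}{p_+p_-}\le z_*\|\psi\|^2.$$

Thus $\lambda_1\le z_*<1$, that is, $c^*>2$.

*The limit.* Fix a nonzero $\eta\in C_c^\infty(0,1)$ and put $r=p_+p_-\eta$. Let $\psi$ be antisymmetric with

$$\psi(x,y)=\frac{r(x)}{p_+(x)}+\frac{r(y)}{p_-(y)}-\int_x^y\frac rJ\qquad(x<y).$$

Direct integration gives $\bar\psi=\psi-r(x)/p_+(x)$ and $\int_x^1\bar\psi v\,dy=0$. Hence $\psi\in\mathcal H$, its function $r$ is the prescribed one, and (3.2) is an equality. Cauchy–Schwarz for the quadratic form of (3.3) now gives

$$\lambda_1\ge\frac{\int p_+p_-\eta^2}{\int\big[\eta'^2/(4\theta^2)+p_+p_-\eta^2/(2\theta J)\big]}.$$

Let $\theta\to\infty$. As $J$ is concave and $0\le J\le1/(2\theta)$, one has $J'\to0$ locally uniformly in $(0,1)$, and so $p_\pm\to\frac12$. Integrating (3.1) shows that the nonnegative function $1/(2\theta J)-1$ tends to $0$ in $L^1_{\rm loc}$. So the right side tends to $1$. ∎

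### 3.2. Kendall's tau

The proof embeds all the limit measures (1.1) in one translation invariant measure on the plane. Fourier transformation then leads to a scattering problem for the Pöschl–Teller potential [PT]. For $k>0$ define an operator on $L^2(\mathbb R,\operatorname{sech}^2t\,dt)$ by

$$K_k\phi(t):=\int\Big[\frac{\sin(k|t-t'|)}k-\cos k(t-t')\Big]\phi(t')\operatorname{sech}^2t'\,dt'.$$

The kernel is bounded by $1+|t-t'|$. So the $K_k$ are self-adjoint, uniformly Hilbert–Schmidt, and continuous in $k$.

**Lemma 3.1.** *The supremum over $k>0$ of the largest eigenvalue of $K_k$ is $2/\gamma_0$.*

*Proof.* The left side of (1.2) increases in $\gamma$. It is below $1/4$ at $\gamma=1$, and its first two terms sum to more than $1$ at $\gamma=3$. So $1<\gamma_0<3$.

Suppose $K_k\phi=(2/\gamma)\phi$ with $\gamma>0$, where $\phi$ is real and either even or odd. Applying $\partial_t^2+k^2$ gives

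$$\phi''+k^2\phi=\gamma\operatorname{sech}^2t\ \phi.\tag{3.4}$$

As $t\to+\infty$, the integral equation makes $\phi$ asymptotic to a multiple of $\sin kt-k\cos kt$ in the even case, and of $\cos kt+k\sin kt$ in the odd case. Let $e(t)$ be the solution of (3.4) asymptotic to $e^{-ikt}$. Then $\phi$ is a multiple of $\operatorname{Im}[(1+ik)e]$ or of $\operatorname{Re}[(1+ik)e]$, respectively. Hence

$$\operatorname{Im}[(1+ik)e'(0)]=0\ \ \text{(even case)},\qquad\operatorname{Re}[(1+ik)e(0)]=0\ \ \text{(odd case)}.\tag{3.5}$$

The even condition is also sufficient. Indeed, for $\phi=\operatorname{Im}[(1+ik)e]$, the function $K_k\phi-(2/\gamma)\phi$ is then a multiple of $\cos kt$. It is asymptotic to a multiple of $\sin kt-k\cos kt$, so it vanishes.

Put $\zeta_m=(m+ik)(m+1+ik)$. Substituting a power series in $\operatorname{sech}^2t$ gives, for $t>0$,

$$e(t)=(2\cosh t)^{-ik}\,{}_2F_1(\alpha,\beta;1+ik;\operatorname{sech}^2t),\qquad\alpha+\beta=\tfrac12+ik,\quad4\alpha\beta=\zeta_0+\gamma.$$

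By Gauss's connection formula at $1$, up to factors free of $\gamma$,

$$e(0)\propto\frac1{\Gamma(\alpha+\frac12)\Gamma(\beta+\frac12)},\qquad e'(0)\propto\frac1{\Gamma(\alpha)\Gamma(\beta)}.$$

Now $4(\alpha+\frac m2)(\beta+\frac m2)=\zeta_m+\gamma$. Euler's product and comparison with $\gamma=0$ therefore give

$$e(0)=\prod_{m\text{ odd}}\Big(1+\frac\gamma{\zeta_m}\Big),\qquad(1+ik)e'(0)=-(\zeta_0+\gamma)\prod_{m\ge2\text{ even}}\Big(1+\frac\gamma{\zeta_m}\Big).$$

Let $\gamma\le3$ from now on. With $M=m(m+1)$, define

$$\omega_m:=\arg\zeta_m-\arg(\zeta_m+\gamma)=\int_0^\gamma\frac{(2m+1)k}{|\zeta_m+v|^2}\,dv>0.$$

For $m\ge2$ and $0\le v\le3$,

$$|\zeta_m+v|^2=(M+v)^2+(2M+1-2v)k^2+k^4>(M+v)^2.$$

Also $|\zeta_m+v|\ge(2m+1)k$. Therefore

$$\omega_m<\frac{(2m+1)k\gamma}{M(M+\gamma)}\quad(m\ge2),\qquad\sum_{m\ge2}\omega_m\le\sum_{m\ge2}\frac\gamma M=\frac\gamma2<\frac\pi2.\tag{3.6}$$

*Odd case.* One has $\arg\zeta_1=\arctan k+\arctan\frac k2$ and $\arg(\zeta_1+\gamma)\ge\arctan\frac{3k}5$. So $\omega_1\le\arctan k$. By (3.6), the argument $\arctan k-\sum_{m\text{ odd}}\omega_m$ of $(1+ik)e(0)$ lies in $(-\frac\pi2,\frac\pi2)$. The odd condition in (3.5) therefore fails.

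*Even case.* The condition is $\Theta\in\pi\mathbb Z$, where

$$\Theta(k,\gamma):=\arg(\gamma-k^2+ik)-\sum_{m\ge2\text{ even}}\omega_m.$$

This function is less than $\pi$ and decreases in $\gamma$. It is positive at $\gamma=\gamma_0$ for every $k>0$. For $k^2\ge\gamma_0$ this follows from the second bound in (3.6). For $k^2<\gamma_0$, use $\tan x\le x/(1-x^2)$ at $x=k/\gamma_0$, then (1.2) and the first bound in (3.6):

$$\arctan\frac k{\gamma_0-k^2}\ge\frac k{\gamma_0}>\sum_{m\ge2\text{ even}}\omega_m.$$

So no $K_k$ has an eigenvalue $2/\gamma$ with $0<\gamma\le\gamma_0$.

Finally let $\gamma_0<\gamma\le3$. As $k\to0$,

$$\frac{\Theta(k,\gamma)}k\to\frac1\gamma-\sum_{m\ge2\text{ even}}\frac{(2m+1)\gamma}{M(M+\gamma)}<0.$$

For small $k$, the function $\Theta(k,\cdot)$ thus has a zero in $(\gamma_0,\gamma)$. This gives an eigenvalue above $2/\gamma$. ∎

**Proof of Theorem 1.5(b).** The reflection $y\mapsto1-y$ exchanges $\theta$ and $-\theta$, so assume $\theta>0$. Since $\|H\|\le1$ one has $\lambda_1\le\theta$, which gives the limit at $0$.

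On $\mathbb R^2$ consider the measure $\mathsf m$ with density $\frac14\operatorname{sech}^2\frac{x-y}2$. Both of its marginals are Lebesgue measure, and

$$\mathsf m([0,x]\times[0,y])=-\log\Big(1-\tanh\frac x2\tanh\frac y2\Big).$$

Choose $L$ with $\tanh^2(L/2)=1-e^{-\theta}$, so that $S=[0,L]^2$ has mass $\theta$. Transform each coordinate by the normalized marginal distribution function of $\mathsf m|_S$. By (1.1), this maps $\mathsf m|_S$ to $\theta\mu$, and it preserves $h$.

Hence $\lambda_1(\theta)$ is the supremum of $\mathcal K_S(\psi)/\int\psi^2d\mathsf m$ over mean zero $\psi$ supported in $S$, where

$$\mathcal K_S(\psi):=\iint h\,\psi\,\psi\,d\mathsf m\,d\mathsf m-\int\frac{(\int\psi\,\mathsf m\,dy)^2}{\int1_S\,\mathsf m\,dy}\,dx-\int\frac{(\int\psi\,\mathsf m\,dx)^2}{\int1_S\,\mathsf m\,dx}\,dy.$$

Enlarging $S$ admits more functions and increases both denominators. So $\lambda_1$ is nondecreasing in $\theta$.

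The measure $\mathsf m$ is invariant under diagonal translations, so the squares may be centered at the origin. Then $\mathcal K_S(\psi)\uparrow\mathcal K_{\mathbb R^2}(\psi)$ for compactly supported $\psi$.

In the coordinates $x=s+t$, $y=s-t$ one has

$$d\mathsf m=\tfrac12\operatorname{sech}^2t\,ds\,dt,\qquad h=1\{|s-s'|<|t-t'|\}.$$

Under Fourier transformation in $s$, the first term of $\mathcal K_{\mathbb R^2}$ has kernel $2\sin(k|t-t'|)/k$ relative to $\frac12\operatorname{sech}^2t'\,dt'$. The other two terms together have kernel $-2\cos k(t-t')$. So $\mathcal K_{\mathbb R^2}$ is the bounded form of the direct integral of the operators $K_{|k|}$.

Since $\mathsf m$ has infinite mass, compactly supported mean zero functions are dense in $L^2(\mathsf m)$. Lemma 3.1 now gives $\lambda_1(\theta)\uparrow2/\gamma_0$. ∎

## References

[A] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6 (1955).

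[BB] G. Ben Arous and M. Brunaud, Méthode de Laplace: étude variationnelle des fluctuations de diffusions de type "champ moyen". Stochastics Stochastics Rep. 31 (1990).

[BFK] N. Boehmer, P. Faliszewski and S. Kraiczy, Properties of the Mallows model depending on the number of alternatives: a warning for an experimentalist. arXiv:2401.14562.

[BP] N. Bhatnagar and R. Peled, Lengths of monotone subsequences in a Mallows permutation. arXiv:1306.3674.

[DF] P. Diaconis and D. Freedman, Finite exchangeable sequences. Ann. Probab. 8 (1980).

[DLP] D. Duan, H. Lyu and W. Powell, Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

[DM] E. B. Dynkin and A. Mandelbaum, Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist. 11 (1983).

[GK] D. Gamarnik and D. Katz, A deterministic approximation algorithm for computing the permanent of a 0,1 matrix. J. Comput. System Sci. 76 (2010).

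[H] J. Hájek, Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960).

[HKMRS] C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. Ráth and R. M. Sampaio, Limits of permutation sequences. J. Combin. Theory Ser. B 103 (2013).

[HNW] P. Hoff, X. Niu and J. Wellner, Information bounds for Gaussian copulas. Bernoulli 20 (2014).

[LST] T. Liggett, J. Steif and B. Tóth, Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. Ann. Probab. 35 (2007).

[M] S. Mukherjee, Estimation of parameters in non uniform models on permutations. arXiv:1307.0978, version of May 2014.

[PT] G. Pöschl and E. Teller, Bemerkungen zur Quantenmechanik des anharmonischen Oszillators. Z. Phys. 83 (1933).

[RSZ] F. Ruymgaart, G. Shorack and W. van Zwet, Asymptotic normality of nonparametric tests for independence. Ann. Math. Statist. 43 (1972).

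[S] S. Starr, Thermodynamic limit for the Mallows model on $S_n$. J. Math. Phys. 50 (2009).

[SR] C. Shalizi and A. Rinaldo, Consistency under sampling of exponential random graph models. Ann. Statist. 41 (2013).

[SW] S. Starr and M. Walters, Phase uniqueness for the Mallows measure on permutations. J. Math. Phys. 59 (2018).

[T] E. Torgersen, Comparison of Statistical Experiments. Cambridge University Press (1991).

## 4. Appendix: Proof of Theorem 2.1

The expansion in Lemma 2.2 is the classical one for rank statistics [RSZ]. Anderson's inequality [A] states that $\mathbb P(\xi+m\in\mathcal B)\le\mathbb P(\xi\in\mathcal B)$ for centered Gaussian $\xi$ and symmetric convex $\mathcal B$. Its use below is borrowed from the comparison of Gaussian experiments [T].

**Proof of Lemma 2.2.** In case (a) let $\nu=\mu$. In case (b) let $\nu=L_0(\sigma)$, and let $Z_1,\dots,Z_n$ be drawn without replacement from its atoms. Let $\hat\nu$ be the empirical measure of the sample, with marginal distribution functions $\hat F_1,\hat F_2$. Then

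$$L_0(\pi)(\varphi)=\int\varphi(\hat F_1(x),\hat F_2(y))\,d\hat\nu.$$

Expand $\varphi$ around $(x,y)$. By the binomial or hypergeometric variance, the quadratic remainder has mean absolute value $O(1/n)$. This gives

$$L_0(\pi)(\varphi)-\nu(\varphi)=(\hat\nu-\nu)(\varphi^\nu)+\frac1{n^2}\sum_{a,b}\kappa(Z_a,Z_b)+O_P(1/n).$$

Here $\kappa$ is the bounded kernel in the definition of $\varphi^\nu$, centered in both variables under $\nu$.

Expand the second moment of the double sum. In case (a), a term vanishes if some index occurs only once. In case (b), averaging over such an index replaces it by one of the others and gains a factor $O(1/N)$. Terms with three distinct indices are thus $O(1/N)$, and terms with four are $O(1/N^2)$. In both cases,

$$L_0(\pi)(\varphi)-\nu(\varphi)=(\hat\nu-\nu)(\varphi^\nu)+O_P(1/n).\tag{4.1}$$

This proves (a).

For (b), take maximizing permutations and a subsequence along which $\nu$ converges weakly. If the limit is not $\mu$, the probability tends to $0$ by (4.1).

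If the limit is $\mu$, then $\varphi^\nu\to\varphi^\mu$ uniformly, as $\mu$ has continuous marginals. The central limit theorem for sampling bounded values without replacement [H] gives $\sqrt n(\hat\nu-\nu)(\varphi^\nu)\Rightarrow\xi$. For $p=1$ this holds because the variance vanishes. So $T_n(\varphi)-m_n$ is a deterministic shift of a vector converging to $\xi$. Along a further subsequence the shift converges or escapes to infinity. The portmanteau theorem and Anderson's inequality complete the proof. ∎

**Proof of Theorem 2.1.** Let $E\subset\mathcal C$ be finite dimensional. Choose a basis $\varphi$ in which $\mathcal V$ is the identity and $\langle\tilde\varphi_i,\tilde\varphi_j\rangle$ is diagonal, with decreasing entries $\rho_j(E)$. Put $s_j=\max\{1,(1-p)\rho_j(E)\}$ and

$$\mathsf G=\mathcal N(0,I),\qquad\mathsf G_\rho=\mathcal N(0,\operatorname{diag}\rho(E)),\qquad\mathsf G_s=\mathcal N(0,\operatorname{diag}s),\qquad\delta_E=d_{TV}(\mathsf G,\mathsf G_s).$$

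Write $T_n=T_n(\varphi)$. Its law converges to $\mathsf G$ under $\mathbb P_n$ and to $\mathsf G_\rho$ under $\mathbb R_n$.

One has $\delta_E=\mathsf G(\mathcal B)-\mathsf G_s(\mathcal B)$ for a centered ellipsoid $\mathcal B$ in the coordinates with $s_j>1$. By Anderson's inequality, this distance is nondecreasing in each $s_j\ge1$. Also $\rho_j(E)\le\rho_j$, and any finite number of the $\rho_j$ can be approximated simultaneously by enlarging $E$. So the claimed limit equals $\sup_E\delta_E$.

*Lower bound.* By (A), there is $\varepsilon_n\to0$ such that

$$\mathbb P_n\big(T_n\in\mathcal B,\ d_L(L_0(\pi),\mu)\le\varepsilon_n\big)\to\mathsf G(\mathcal B).$$

By Lemma 2.2(b), every $N$-extendible law gives this event probability at most $\mathsf G_s(\mathcal B)+o(1)$. Hence $\liminf\delta_N(\mathbb P_n)\ge\delta_E$.

*Upper bound.* Fix $\varepsilon>0$, and let $E$ be spanned by the functions in (B). The aim is an exchangeable law for $N$ points whose first $n$ have a density $\Lambda_n$ relative to $\mu^{\otimes n}$ with

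$$\Lambda_n=u(T_n)+o_P(1)\ \text{ under }\mu^{\otimes n},\qquad d_{TV}(u\,\mathsf G_\rho,\mathsf G_s)\le\varepsilon,\tag{4.2}$$

for a continuous probability density $u$ relative to $\mathsf G_\rho$. By exchangeability, the pattern of the first $n$ points is then $N$-extendible. Below, $\xi\sim\mathsf G_\rho$ is independent of everything else.

If $p>0$, take a continuous compactly supported $v\ge0$ with $\int v\,d\mathsf G_\rho=1$. Tilt $\mu^{\otimes N}$ by $v(W_N(\tilde\varphi))$ and normalize. The central limit theorem and Lemma 2.2(a) give the first part of (4.2), with

$$u(t)=\mathbb E\,v\big(\sqrt p\,t+\sqrt{1-p}\,\xi\big).$$

The measure $u\mathsf G_\rho$ is the law of $\sqrt p\,\xi'+\sqrt{1-p}\,\xi$, where $\xi'\sim v\mathsf G_\rho$. Choose $v\mathsf G_\rho$ close in total variation to a centered product Gaussian with variances slightly above $(s_j-(1-p)\rho_j(E))/p$. This gives the second part.

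If $p=0$, draw a bounded random vector $\eta$, and then draw i.i.d. points from $(1+n^{-1/2}\eta\cdot\tilde\varphi)\mu$. Expanding the logarithm of the product density gives the first part of (4.2), with

$$u(t)=\mathbb E\exp\Big(\eta\cdot t-\frac12\sum_j\rho_j(E)\eta_j^2\Big).$$

Now $u\mathsf G_\rho$ is the law of $\xi+(\rho_j(E)\eta_j)_j$. Since $s_j\ge\rho_j(E)$, a truncated Gaussian $\eta$ gives the second part.

The constructed pattern has density $\mathbb E[\Lambda_n\mid\pi]$ relative to $\mathbb R_n$. By (B), Jensen's inequality and (4.2),

$$1-\delta_N(\mathbb P_n)\ge\mathbb E_{\mu^{\otimes n}}\min\{\Psi(T_n),\Lambda_n\}-\varepsilon-o(1)=\int\min(\Psi,u)\,d\mathsf G_\rho-\varepsilon-o(1).$$

Passing to weak limits in (B) gives $\|\mathsf G-\Psi\mathsf G_\rho\|_1\le\varepsilon$. The integral is therefore at least

$$1-d_{TV}(\mathsf G,u\mathsf G_\rho)-\varepsilon\ge1-\delta_E-2\varepsilon.$$

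So $\limsup\delta_N(\mathbb P_n)\le\sup_E\delta_E+3\varepsilon$, and letting $\varepsilon\to0$ completes the proof. ∎
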